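# Normalizing the density generator of elliptically symmetric distributions: the exact size of the set where adaptivity fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scatter matrix of an elliptically symmetric distribution is identified only once the density generator has been normalized. Under the usual normalization, which turns the scatter into the covariance, an unknown generator increases the Cramér–Rao bound for the scale at all but a few generators. We ask whether another normalization can remove this loss. For a family of generators with $r$ parameters, the answer depends on a curvature computed from the Fisher information. If the curvature vanishes, the loss can be removed everywhere. Otherwise every normalization, however irregular, and every estimator fail on a set of generators of Hausdorff dimension at least $r-1/2$, and an explicit normalization attains this value. If the estimator must also converge at rate $n^{-\kappa}$ at every generator, the smallest possible dimension is $r-1+\max\{1/2,2\kappa\}$. A guaranteed rate $n^{-1/4}$ is therefore free, and any faster rate has a cost. The generalized $t$ and Kotz families are curved, and their critical dimension is $3/2$.

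## I. Introduction

A parameter is *adaptively* estimable when ignorance of a nuisance term costs no asymptotic efficiency [2]. The standard example is the centre of a symmetric density [3], where symmetry also says what the parameter is. In other models, parameter and nuisance are separated only by a convention, and adaptivity may depend on that convention.

Real Elliptically Symmetric (RES) distributions involve two such conventions. The first splits the scatter matrix $\boldsymbol\Sigma$ into a scale and a shape. The second fixes the scale of the density generator $g$, and is needed because $(\boldsymbol\Sigma,g)$ and $(c\boldsymbol\Sigma,c^{m/2}g(c\,\cdot))$ give the same distribution on $\mathbb R^m$. Following Fortunati, Delmas and Ollila [1], we distinguish three levels of knowledge:

- **M1:** the generator is known.
- **M2:** the generator is known up to a vector $\boldsymbol\zeta\in\mathbb R^r$.
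- **M3:** the generator is unspecified.

The first convention is well understood. After the work of Bickel [4] and of Hallin and Paindaveine [5], Paindaveine [6] showed that the determinant is a canonical choice: it gives location and shape the same bounds in M1, M2 and M3. For the second convention, [1] requires $\boldsymbol\Sigma$ to be the covariance matrix. The scale then generally loses information, and [1, Prop. VI.1] determines which parameterizations escape the loss. It also shows that the Gaussian generator loses nothing under any parameterization. This exception is a property of the covariance constraint, which suggests the following question: *can the generator be normalized so that every generator behaves like the Gaussian one, and if not, how few generators must be given up?*

We answer it for every regular family of generators, with no smoothness or measurability assumption on the normalization and no regularity assumption on the estimator. A family is either *flat* or *curved*. In a flat family nothing has to be given up. In a curved family, let $\mathcal E$ be the set of generators at which the M1 bound is not attained. Our main result is

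$$\min\ \dim\mathcal E=r-1+\max\{1/2,\,2\kappa\},\qquad 0\le\kappa\le 1/2. \tag{1}$$

The minimum runs over all normalizations and all estimators whose error is $O_P(n^{-\kappa})$ at every parameter value. The codimension $1/2$ also has a finite-sample meaning. If adaptivity holds almost everywhere, then at sample size $n$ the estimator makes abnormally large errors on some fraction of the generators, and the best decay exponent of this fraction is exactly $1/4$.

The closest statistical work concerns orthogonal parameters. Cox and Reid [7] observed that the orthogonality equations can be solved when the parameter held fixed is scalar, and are in general incompatible otherwise. This covers flat families and excludes smooth solutions in curved ones, but it leaves non-smooth normalizations open.

In analysis, Alberti [8] showed that any Borel vector field agrees with the gradient of a $C^1$ function outside a set of small measure. Almost-everywhere versions are given in [9], [10]. The set where a $C^1$ or smoother function *does* have a prescribed gradient is studied in [11], [12], and [12] finds a threshold $1/2$ for the fractional perimeter of that set. To our knowledge, the smallest dimension of the failure set has not been determined, either for functions or for estimators.

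Three ideas in the proofs are borrowed. Lemma II.2 adapts Bahadur's argument on superefficiency [13]. Lemma III.3 is a form of Falconer's large intersection property [14]. The series of Sect. IV is related to the self-similar horizontal graphs in the Heisenberg group constructed in [15].

Sect. II introduces the model and the curvature. Sects. III and IV contain the lower bounds and the matching construction. Sect. V combines them and treats finite samples and M3. Sect. VI gives applications, and Sect. VII concludes. The more technical proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_2$ is the $L_2$ norm. We write $\operatorname{vol}$ for Lebesgue outer measure, $\mathcal H^u$ for Hausdorff measure and $\dim$ for Hausdorff dimension. "Null" and "almost every" refer to Lebesgue measure. Dyadic cubes are half-open, so any two are nested or disjoint. A cube $S$ has side $\ell(S)$, interior $S^\circ$ and closure $\bar S$. We set $\mathcal M^u(G)=\inf\sum_j\ell(S_j)^u$, the infimum being over countable covers of $G$ by dyadic cubes. If $\mathcal M^u(G)>0$, then $\dim G\ge u$. The constant $C$ may change from line to line, and $\psi$ is the digamma function.

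## II. Normalizations, procedures and curvature

### A. The model

Let $m\ge2$, let $\Delta\subseteq\mathbb R^r$ be open and convex, and let $\{g_{\boldsymbol\zeta}:\boldsymbol\zeta\in\Delta\}$ be a family of generators. We observe $n$ independent vectors with density

$$p(\mathbf x)=e^{-mt/2}g_{\boldsymbol\zeta}(\mathcal Q),\qquad \mathcal Q=e^{-t}(\mathbf x-\boldsymbol\mu)^T\mathbf V^{-1}(\mathbf x-\boldsymbol\mu), \tag{2}$$

where $\mathbf V$ is positive definite, $\det\mathbf V=1$ and $t\in\mathbb R$. We assume:

- **A1)** The parameter $(\boldsymbol\mu,\mathbf V,t,\boldsymbol\zeta)$ is identifiable, $\sqrt p$ is continuously differentiable in $L_2$ with respect to it, and the Fisher Information Matrix (FIM) is non-singular.

The scores $s_t$ and $\mathbf s_{\boldsymbol\zeta}$ are functions of $\mathcal Q$. The scores of $\boldsymbol\mu$ and $\mathbf V$ have zero conditional mean given $\mathcal Q$ [1, Sect. IV], [6]. The FIM is therefore block diagonal, and its block for $\boldsymbol\theta=(t,\boldsymbol\zeta)$ depends only on $\boldsymbol\zeta$. We write this block as

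$$\mathbf I=\begin{pmatrix}J&J\boldsymbol\omega^T\\ J\boldsymbol\omega&\mathbf I_{\boldsymbol\zeta}\end{pmatrix},\qquad J=E\{s_t^2\},\qquad \boldsymbol\omega=\frac{E\{s_t\mathbf s_{\boldsymbol\zeta}\}}{J}. \tag{3}$$

- **A2)** The vector field $\boldsymbol\omega:\Delta\to\mathbb R^r$ is of class $C^1$.

The *curvature* of the family is $\Omega_{ij}=\partial_i\omega_j-\partial_j\omega_i$. The family is *flat* if all $\Omega_{ij}$ vanish identically, and *curved* otherwise.

### B. Procedures and their exceptional sets

A *normalization* is an arbitrary function $T:\Delta\to\mathbb R$. It represents (2) by the generator $e^{mT/2}g_{\boldsymbol\zeta}(e^{T}\cdot)$ and the scatter matrix $e^\tau\mathbf V$, where

$$\tau=t+T(\boldsymbol\zeta).$$

Every way of removing the scale ambiguity has this form. The choice made in [1] is $T=\log(E\{\mathcal Q\}/m)$. In M1, the Cramér–Rao bound for $\tau$ is $1/J$ whatever $T$ is.

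A *procedure* consists of a normalization and a sequence of real-valued estimators $\hat\tau_n$. It is *adaptive at* $\boldsymbol\zeta$ if, for every $(\boldsymbol\mu,\mathbf V,t)$,

$$\sqrt n(\hat\tau_n-\tau)\ \xrightarrow{d}\ \mathcal N\big(0,1/J(\boldsymbol\zeta)\big).$$

Its *exceptional set* $\mathcal E\subseteq\Delta$ is the set of points at which it is not adaptive. For $\kappa>0$, the procedure has *guaranteed exponent* $\kappa$ if $\hat\tau_n-\tau=O_P(n^{-\kappa})$ at every parameter value. No uniformity is required, and $\kappa=0$ stands for no requirement at all.

Under A1, model (2) admits estimators $(\hat{\boldsymbol\mu}_n,\hat{\mathbf V}_n,\hat t_n,\hat{\boldsymbol\zeta}_n)$ that are $\sqrt n$-consistent uniformly on compact sets and asymptotically linear with the efficient influence function [2, Sect. 2.5]. For continuous $T$, the *plug-in procedure* uses $\hat\tau_n=\hat t_n+T(\hat{\boldsymbol\zeta}_n)$.

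**Lemma II.1.** *If $T$ is locally $\gamma$-Hölder, with $0<\gamma\le1$, then the plug-in procedure has guaranteed exponent $\gamma/2$. It is adaptive at every point where $T$ is differentiable and $\nabla T=\boldsymbol\omega$. At such a point, $(\hat{\boldsymbol\mu}_n,e^{\hat\tau_n}\hat{\mathbf V}_n)$ attains the M1 bound for location and scatter jointly.*

*Proof.* The rate follows from $\sqrt n$-consistency. By (3), $(1,\boldsymbol\omega^T)$ is the first row of $\mathbf I/J$. The delta method then gives $\hat\tau_n$ the influence function

$$(1,\boldsymbol\omega^T)\,\mathbf I^{-1}(s_t,\mathbf s_{\boldsymbol\zeta}^T)^T=s_t/J,$$

which is the efficient one in M1. By block diagonality, $\hat{\boldsymbol\mu}_n$ and $\hat{\mathbf V}_n$ also have their M1 influence functions. ∎

The following partial converse holds for arbitrary estimators. It is proved in Appendix A.1.

**Lemma II.2.** *Consider any procedure. Let $D\subseteq\Delta\setminus\mathcal E$ be measurable, and let $U:\mathbb R^r\to\mathbb R$ be a Lipschitz function equal to $T$ on $D$. Then $\nabla U=\boldsymbol\omega$ almost everywhere on $D$.*

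These lemmas settle the flat case, which is essentially that of [7] and includes all families with $r=1$.

**Corollary II.1.** *In a flat family, any potential $T$ of $\boldsymbol\omega$ gives a procedure with $\mathcal E=\emptyset$. Up to an additive constant, it is the only locally Lipschitz normalization for which $\mathcal E$ can be null.*

*Proof.* A potential exists because $\Delta$ is convex, and Lemma II.1 applies to it. Uniqueness follows from Lemma II.2 applied on small balls. ∎

## III. Lower bounds in a curved family

Let the family be curved. After relabelling the coordinates, there is a dyadic cube $S_0$, with $\bar S_0\subset\Delta$ and $\ell(S_0)\le1$, on which $|\Omega_{12}|\ge c_0>0$. Such cubes exist near every point of non-zero curvature. We fix one of them, together with a procedure. We also set $\boldsymbol\mu=\mathbf 0$ and $\mathbf V=\mathbf I_m$, and write $P^n_{t,\boldsymbol\zeta}$ for the law of the sample.

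### A. From convergence rates to regularity

By A1, the map $\boldsymbol\zeta\mapsto\sqrt{p_{0,\boldsymbol\zeta}}\in L_2$ is Lipschitz on $\bar S_0$, with some constant $L>0$. The usual Hellinger bound for product measures gives

$$\sup_B\big|P^n_{0,\boldsymbol\zeta}(B)-P^n_{0,\boldsymbol\zeta'}(B)\big|\le L\sqrt n\,\|\boldsymbol\zeta-\boldsymbol\zeta'\|. \tag{4}$$

For $0<\kappa\le1/2$ and an integer $N\ge1$, let $A_N^\kappa$ be the set of $\boldsymbol\zeta\in\bar S_0$ for which some $c\in[-N,N]$ satisfies

$$P^n_{0,\boldsymbol\zeta}\big(|\hat\tau_n-c|\le Nn^{-\kappa}\big)\ge3/4\qquad\text{for all } n\in\{1,4,4^2,\dots\}. \tag{5}$$

**Lemma III.1.** *The set $A_N^\kappa$ is compact. The number $c=c(\boldsymbol\zeta)$ is unique and is a $2\kappa$-Hölder function on $A_N^\kappa$. If $\hat\tau_n-T(\boldsymbol\zeta)=O_P(n^{-\kappa})$ under $P^n_{0,\boldsymbol\zeta}$, with $\boldsymbol\zeta\in\bar S_0$, then $\boldsymbol\zeta\in A_N^\kappa$ for large $N$, and $c(\boldsymbol\zeta)=T(\boldsymbol\zeta)$ whenever $\boldsymbol\zeta\in A_N^\kappa$.*

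The proof is in Appendix A.2. Put $A_N=A_N^{1/2}$, and extend $c$ from $A_N$ to a Lipschitz function $U_N$ on $\mathbb R^r$. If $\mathcal E\cap S_0$ is null, Lemmas II.2 and III.1 give

$$S_0\setminus\mathcal E\subseteq\bigcup_NA_N,\qquad U_N=T\ \text{ on }A_N\setminus\mathcal E,\qquad \nabla U_N=\boldsymbol\omega\ \text{ a.e. on }A_N. \tag{6}$$

### B. The bound $r-1/2$

The next lemma is the source of the exponent $1/2$.

**Lemma III.2.** *Let $A\subseteq\bar S_0$ be compact, and let $U$ be Lipschitz with $\nabla U=\boldsymbol\omega$ almost everywhere on $A$. Then there is $c_1>0$ such that every dyadic cube $S\subseteq S_0$ satisfies*

$$\mathcal M^{r-1/2}(S\setminus A)\ge c_1\,\ell(S)^r.$$

*Proof.* Write $\ell=\ell(S)$, and cover $S\setminus A$ by dyadic cubes $S_j$ with sides $\ell_j$.

Draw a random rectangle in $S$ with sides parallel to the first two axes, as follows. In each of these two coordinates, its lower end is uniform in the first third of the edge of $S$, and its upper end is uniform in the last third. The remaining coordinates are uniform, and all choices are independent. By Green's formula, the circulation of $\boldsymbol\omega$ around the rectangle is at least $c_0\ell^2/9$ in absolute value.

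The tangential derivative of $U$ has zero circulation. It differs from the tangential component of $\boldsymbol\omega$ by at most $M=\operatorname{Lip}(U)+\max_{\bar S_0}\|\boldsymbol\omega\|$. By Fubini's theorem, with probability one the two agree at almost every point of the contour that lies in $A$. Therefore

$$\frac{c_0\ell^2}{9M}\le\sum_{\text{sides }\Lambda}\ \sum_{j:\,S_j\cap\Lambda\ne\emptyset}\ell_j .$$

A given side meets $S_j$ with probability at most $3(\ell_j/\ell)^{r-1}$. We take square roots, use their subadditivity, and then take expectations:

$$\Big(\frac{c_0}{9M}\Big)^{1/2}\ell\le12\,\ell^{1-r}\sum_j\ell_j^{\,r-1/2}.$$

This is the claim. ∎

For $A=A_N$, the constant $c_1$ may tend to zero with $N$. The following lemma, proved in Appendix A.3, shows that this does not affect the dimension.

**Lemma III.3.** *Let $0<s<r$. Let $G_1,G_2,\dots$ be open sets such that $\mathcal M^s(G_N\cap S)\ge c_N\ell(S)^r$ for all dyadic $S\subseteq S_0$, with constants $c_N>0$. Then $S\cap\bigcap_NG_N$ has dimension at least $s$ for every such $S$.*

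**Proposition III.1.** *Every procedure satisfies $\dim(\mathcal E\cap S_0)\ge r-1/2$. If $\mathcal E\cap S_0$ is null, then $F=S_0\setminus\bigcup_NA_N$ is a dense $G_\delta$ subset of $S_0$ of dimension at least $r-1/2$. For $\boldsymbol\zeta\in F$, there is no constant $c$ for which $\sqrt n(\hat\tau_n-c)$ is bounded in $P^n_{0,\boldsymbol\zeta}$-probability.*

*Proof.* A set that is not null has dimension $r$, so we may assume that $\mathcal E\cap S_0$ is null. By (6) and Lemma III.2, the open sets $G_N=\mathbb R^r\setminus A_N$ satisfy the hypothesis of Lemma III.3 with $s=r-1/2$. This gives the density and the dimension of $F$. The last assertion follows from definition (5), and it implies $F\subseteq\mathcal E$. ∎

Thus a procedure that is efficient for almost every generator is not even $\sqrt n$-consistent at a topologically typical generator of $S_0$.

### C. The cost of a guaranteed rate

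**Proposition III.2.** *If a procedure has guaranteed exponent $\kappa\in(0,1/2]$, then $\mathcal H^{r-1+2\kappa}(\mathcal E\cap S_0)>0$.*

*Proof.* Put $\gamma=2\kappa$. By Lemma III.1, the compact sets $A_N^\kappa$ cover $\bar S_0$. By Baire's theorem, one of them contains a closed cube $S\subset S_0^\circ$. Hence $T$ is $\gamma$-Hölder on $S$.

Suppose that $\mathcal H^{r-1+\gamma}(\mathcal E\cap S_0)=0$. Then $\mathcal E\cap S_0$ is null, and (6) holds. For $i\in\{1,2\}$, almost every segment $\Lambda$ that crosses $S$ parallel to the $i$-th axis has two properties:

1. $\mathcal H^\gamma(\mathcal E\cap\Lambda)=0$.
2. For every $N$, $\partial_iU_N=\omega_i$ almost everywhere on $A_N\cap\Lambda$.

The second follows from (6) and Fubini's theorem. For the first, take for each $k$ a cover of $\mathcal E\cap S_0$ by cubes $S_j$ with $\sum_j\ell(S_j)^{r-1+\gamma}\le2^{-k}$. The integral of $\sum_{S_j\cap\Lambda\ne\emptyset}\ell(S_j)^\gamma$ over the position of $\Lambda$ is at most $2^{-k}$. These sums therefore tend to zero for almost every $\Lambda$.

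On such a segment, let $\Phi$ be $T$ minus a primitive of $\omega_i$. Since $\Phi$ is $\gamma$-Hölder, property 1 shows that $\Phi(\mathcal E\cap\Lambda)$ is null. On $(A_N\setminus\mathcal E)\cap\Lambda$, the function $\Phi$ coincides with a Lipschitz function whose derivative vanishes almost everywhere on that set. The image of that set is therefore null as well.

By (6), these countably many sets cover $\Lambda$, so $\Phi(\Lambda)$ is null. It is also an interval, because $\Phi$ is continuous. Hence $\Phi$ is constant.

It follows that $\boldsymbol\omega$ has zero circulation around almost every rectangle in $S$ with sides parallel to the first two axes. This contradicts $|\Omega_{12}|\ge c_0$. ∎

## IV. A normalization that attains the bounds

The idea is to integrate $\boldsymbol\omega$ along the successive binary roundings of $\boldsymbol\zeta$. Two nearby points usually share many roundings, so the curvature affects the difference of their integrals only through a very small loop. To obtain a Hölder function, we replace each jump of the rounding map by a narrow Cantor staircase.

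Fix $\gamma\in(0,1)$. Let $\mathcal K\subset[0,1]$ be the symmetric Cantor set with contraction ratio $2^{-1/\gamma}$. For $0<h\le1$, it can be covered by $Ch^{-\gamma}$ intervals of length $h$. Let $H$ be its Cantor function, extended by $0$ on the left and by $1$ on the right. The function $H$ is $\gamma$-Hölder and locally constant outside $\mathcal K$. For $k\ge1$, define

$$\pi_k(y)=2^{-k}\Big[j+H\big(4^k(y-j2^{-k})\big)\Big],\qquad j2^{-k}\le y<(j+1)2^{-k},\quad j\in\mathbb Z .$$

This map is continuous. It is constant on every interval that avoids the closed set $\mathcal K_k=2^{-k}\mathbb Z+4^{-k}\mathcal K$. Let $\mathbf z_k=\mathbf z_k(\boldsymbol\zeta)$ be obtained by applying $\pi_k$ to each coordinate of $\boldsymbol\zeta$. Then

$$\|\mathbf z_k-\boldsymbol\zeta\|\le\sqrt r\,2^{-k},\qquad \|\mathbf z_k(\boldsymbol\zeta)-\mathbf z_k(\boldsymbol\zeta')\|\le C2^{-k}(4^kh)^\gamma\quad\text{if }h=\|\boldsymbol\zeta-\boldsymbol\zeta'\|\le4^{-k}. \tag{7}$$

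Let $\mathcal Z_\gamma\subset\mathbb R^r$ be the set of points having a coordinate $y$ such that

$$y\in\bigcup_k\mathcal K_k\qquad\text{or}\qquad \operatorname{dist}(y,2^{-k}\mathbb Z)\le2k4^{-k}\ \text{ for infinitely many }k. \tag{8}$$

This set does not depend on the family of generators.

**Proposition IV.1.** *We have $\dim\mathcal Z_\gamma\le r-1+\max\{1/2,\gamma\}$. Moreover, there is a locally $\gamma$-Hölder normalization $T_\gamma$ that is differentiable, with $\nabla T_\gamma=\boldsymbol\omega$, at every point of $\Delta\setminus\mathcal Z_\gamma$.*

*Proof.* *Dimension.* The first alternative in (8) gives countably many copies of $\mathcal K\times\mathbb R^{r-1}$, each of dimension at most $r-1+\gamma$. Within a unit cube, the $k$-th condition of the second alternative defines a set covered by $C2^k4^{k(r-1)}$ cubes of side $4k4^{-k}$. The series $\sum_k2^k4^{k(r-1)}(k4^{-k})^u$ converges for every $u>r-1/2$. The dimension bound follows.

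*Construction.* Suppose first that $\boldsymbol\omega$ is a compactly supported Lipschitz field on $\mathbb R^r$. For any $k_0\ge1$, set

$$T(\boldsymbol\zeta)=\sum_{k\ge k_0}\boldsymbol\omega(\mathbf z_k)^T(\mathbf z_{k+1}-\mathbf z_k). \tag{9}$$

By (7), $T$ is the uniform limit of

$$T^{(k)}(\boldsymbol\zeta)=\sum_{k_0\le j<k}\boldsymbol\omega(\mathbf z_j)^T(\mathbf z_{j+1}-\mathbf z_j)+\boldsymbol\omega(\mathbf z_k)^T(\boldsymbol\zeta-\mathbf z_k).$$

For $k>k_0$, the increments are

$$R_k=T^{(k)}-T^{(k-1)}=[\boldsymbol\omega(\mathbf z_k)-\boldsymbol\omega(\mathbf z_{k-1})]^T(\boldsymbol\zeta-\mathbf z_k). \tag{10}$$

Both factors in (10) are $O(2^{-k})$. Hence $|R_k|\le C4^{-k}$ and $|T-T^{(k)}|\le C4^{-k}$.

*Hölder continuity.* Let $h=\|\boldsymbol\zeta-\boldsymbol\zeta'\|$. If $h\le4^{-k}$, then by (7) each factor in (10) changes by at most $C2^{-k}(4^kh)^\gamma$ between the two points. Therefore

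$$|R_k(\boldsymbol\zeta)-R_k(\boldsymbol\zeta')|\le C4^{-k(1-\gamma)}h^\gamma .$$

For $h>4^{-k}$, the same inequality follows from $|R_k|\le C4^{-k}$. These bounds are summable in $k$, and $T^{(k_0)}$ is locally $\gamma$-Hölder by (7). So $T$ is locally $\gamma$-Hölder.

*Differentiability.* Suppose that $k\ge k_0$ and that $\mathbf z_j(\boldsymbol\zeta')=\mathbf z_j(\boldsymbol\zeta)$ for all $j\le k$. Then $T^{(k)}(\boldsymbol\zeta')-T^{(k)}(\boldsymbol\zeta)=\boldsymbol\omega(\mathbf z_k)^T(\boldsymbol\zeta'-\boldsymbol\zeta)$, and so

$$\big|T(\boldsymbol\zeta')-T(\boldsymbol\zeta)-\boldsymbol\omega(\boldsymbol\zeta)^T(\boldsymbol\zeta'-\boldsymbol\zeta)\big|\le C\big(2^{-k}h+4^{-k}\big). \tag{11}$$

Now let $\boldsymbol\zeta\notin\mathcal Z_\gamma$. Each $\mathbf z_j$ is constant near $\boldsymbol\zeta$. For all large $j$, it is constant on the ball of radius $j4^{-j}$ around $\boldsymbol\zeta$, because $\mathcal K_j$ lies within distance $4^{-j}$ of $2^{-j}\mathbb Z$.

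For small $h>0$, let $k$ be the largest integer with $h\le k4^{-k}$. Since $j4^{-j}$ decreases with $j$, (11) applies with this $k$. Moreover, $4^{-k}<4h/(k+1)$. The right-hand side of (11) is thus $o(h)$, and $\nabla T(\boldsymbol\zeta)=\boldsymbol\omega(\boldsymbol\zeta)$.

*General fields.* Take a locally finite cover of $\Delta$ by relatively compact open sets $O_i$. A smooth partition of unity gives $\boldsymbol\omega=\sum_i\boldsymbol\omega_i$, with $\boldsymbol\omega_i$ Lipschitz and compactly supported in $O_i$. Apply (9) to each $\boldsymbol\omega_i$, with $k_0$ so large that the resulting function is supported in $O_i$. Let $T_\gamma$ be the sum of these functions. The sum is locally finite, so it has the stated properties. It also satisfies (11) on compact subsets of $\Delta$ for large $k$. ∎

## V. The exact size of the exceptional set

### A. The main result

**Proposition V.1.** *Consider a curved family satisfying A1 and A2. Among all procedures with guaranteed exponent $\kappa$, the smallest dimension of the exceptional set is attained, and*

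$$\min\ \dim\mathcal E=\begin{cases}r-\tfrac12,&0\le\kappa\le\tfrac14,\\[2pt] r-1+2\kappa,&\tfrac14\le\kappa\le\tfrac12.\end{cases}$$

*For $\kappa=1/2$, the exceptional set is never null.*

*Proof.* Propositions III.1 and III.2 give the lower bound and the last assertion. For $\kappa<1/2$, take the plug-in procedure based on $T_\gamma$ with $\gamma=\max\{1/2,2\kappa\}$. By Lemma II.1 and Proposition IV.1, it has guaranteed exponent $\gamma/2\ge\kappa$, and $\mathcal E\subseteq\mathcal Z_\gamma$. For $\kappa=1/2$, take the plug-in procedure with $T=0$. ∎

In particular, $T_{1/2}$ minimizes the dimension of $\mathcal E$, and no minimizer has a larger guaranteed exponent.

*Remark:* Smooth normalizations are very far from this optimum. If $T$ is $C^2$, the Jacobian of $\nabla T-\boldsymbol\omega$ is non-symmetric on $S_0$, hence non-zero. The equation $\nabla T=\boldsymbol\omega$ then holds, locally, at most on a hypersurface.

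### B. The codimension at a finite sample size

For $K>0$, define

$$B_n(K)=\Big\{\boldsymbol\zeta\in S_0:\ P^n_{0,\boldsymbol\zeta}\big(\sqrt n\,|\hat\tau_n-T(\boldsymbol\zeta)|>K\big)>1/8\Big\}.$$

For a smooth normalization with its plug-in estimator, this set is empty when $K$ and $n$ are large. Adaptivity almost everywhere rules this out.

**Proposition V.2.** *If $\mathcal E\cap S_0$ is null, then for every $K$ and every $\beta>1/4$,*

$$\limsup_{n\to\infty}\ n^\beta\operatorname{vol}B_n(K)=\infty .$$

*Conversely, for $\gamma<1/2$, the plug-in procedure based on $T_\gamma$ has a null exceptional set and satisfies $\operatorname{vol}B_n(K)=O(n^{-1/4})$ for all large $K$.*

*Proof.* Suppose that $\operatorname{vol}B_n(K)=O(n^{-\beta})$, where we may assume $1/4<\beta<1/2$. Choose $j_0$ such that $2^{-j_0}\le\ell(S_0)$ and $2L\sqrt r\,2^{-j_0}\le1/8$. Partition $S_0$ into dyadic cubes of side $\ell_j=2^{-j-j_0}$, and call such a cube *bad* if it is contained in $B_{4^j}(K)\cup B_{4^{j+1}}(K)$. There are $O(\ell_j^{2\beta-r})$ bad cubes at level $j$. The points lying in infinitely many bad cubes therefore form a set of dimension at most $r-2\beta<r-1/2$.

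Let $\boldsymbol\zeta$ be any other point of $S_0$. For all large $j$, its cube contains a point $\boldsymbol\zeta_j$ outside $B_{4^j}(K)\cup B_{4^{j+1}}(K)$. By (4),

$$P^n_{0,\boldsymbol\zeta}\big(|\hat\tau_n-T(\boldsymbol\zeta_j)|\le K2^{-j}\big)\ge3/4\qquad\text{for }n\in\{4^j,4^{j+1}\}.$$

At $n=4^{j+1}$, the events for $j$ and $j+1$ must intersect. Hence $|T(\boldsymbol\zeta_j)-T(\boldsymbol\zeta_{j+1})|\le2K2^{-j}$, and $T(\boldsymbol\zeta_j)$ converges to some $c$ with $|T(\boldsymbol\zeta_j)-c|\le4K2^{-j}$. It follows that $\boldsymbol\zeta\in A_N$ for some $N$. Thus $\dim F<r-1/2$, contrary to Proposition III.1.

For the converse, choose $K_1$ such that, for large $n$ and all $\boldsymbol\zeta\in S_0$,

$$P^n_{0,\boldsymbol\zeta}\big(|\hat t_n|+\|\hat{\boldsymbol\zeta}_n-\boldsymbol\zeta\|\le h\big)\ge7/8,\qquad h=K_1/\sqrt n .$$

Let $k$ be the largest integer with $4^{-k}\ge h$. Suppose that no coordinate of $\boldsymbol\zeta$ is within distance $h$ of $\mathcal K_1\cup\dots\cup\mathcal K_k$. Then (11) gives $|\hat\tau_n-T_\gamma(\boldsymbol\zeta)|\le Ch$ on the event above, so $\boldsymbol\zeta\notin B_n(K)$ for $K\ge CK_1$. Since $\gamma<1/2$, the remaining points have volume at most

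$$C\sum_{j\le k}2^j\,(4^{-j}/h)^\gamma\,h\le Ch^{1-\gamma}2^{k(1-2\gamma)}\le Ch^{1/2}=O(n^{-1/4}).\qquad∎$$

### C. The semiparametric model

In M3, a normalization is a functional $\tau(p)$ on spherical densities that increases by $\log c$ when $\mathbf x$ is multiplied by $\sqrt c$. The normalized generators are those with $\tau=0$. Any M3 procedure restricts to a procedure on each parametric family, so all our lower bounds apply to it. In the other direction, the construction extends to M3 at the level of the information matrices studied in [1].

**Corollary V.1.** *Let $S\subset\Delta$ be a compact cube. The restriction of $T_\gamma$ to $S$ extends to a normalization of all generators with the following property. At every $\boldsymbol\zeta\in S^\circ\setminus\mathcal Z_\gamma$, the efficient semiparametric FIM equals the M1 FIM, for every differentiable parameterization of location and scatter.*

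*Proof.* We use the minimum Hellinger distance functional of Beran [16]. Let $\phi_{\boldsymbol\theta}=\sqrt{p_{t,\boldsymbol\zeta}}$. For a spherical density $p$, let $\boldsymbol\theta(p)=(t(p),\boldsymbol\zeta(p))$ maximize $\langle\sqrt p,\phi_{\boldsymbol\theta}\rangle$ over $\mathbb R\times S$. A maximizer exists because this function is continuous and non-negative, and tends to zero as $|t|\to\infty$, uniformly on $S$. Choose a maximizer for one density in each scale class, and transport it to the rest of the class by scaling. Put $\tau(p)=t(p)+T_\gamma(\boldsymbol\zeta(p))$.

Fix $\boldsymbol\theta=(t,\boldsymbol\zeta)$ with $\boldsymbol\zeta\in S^\circ\setminus\mathcal Z_\gamma$, and let $v=\sqrt p-\phi_{\boldsymbol\theta}$ tend to zero in $L_2$. We have $\|\phi_{\boldsymbol\theta(p)}-\phi_{\boldsymbol\theta}\|_2\le2\|v\|_2$. By A1 and the decay in $t$ just noted, $\boldsymbol\theta(p)-\boldsymbol\theta=O(\|v\|_2)$. The first-order condition for the maximum then gives

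$$\boldsymbol\theta(p)-\boldsymbol\theta=2\,\mathbf I^{-1}\big\langle(s_t,\mathbf s_{\boldsymbol\zeta}^T)^T\phi_{\boldsymbol\theta},\,v\big\rangle+o(\|v\|_2).$$

As in Lemma II.1, this yields

$$\tau(p)-\tau(p_{\boldsymbol\theta})=2J^{-1}\langle s_t\phi_{\boldsymbol\theta},v\rangle+o(\|v\|_2).$$

Consequently, every path that is differentiable in quadratic mean and keeps $\tau$ fixed has a score orthogonal to $s_t$. The nuisance tangent space thus consists of functions of $\mathcal Q$ orthogonal to $s_t$. The conditional mean given $\mathcal Q$ of any location or scatter score is a multiple of $s_t$, so its projection onto this space vanishes. ∎

## VI. Applications to two families of generators

The calculations for this section, and the verification of A1, are in Appendix A.4. We use the inequality $\psi'(x+1)=\sum_{j\ge1}(x+j)^{-2}<1/x$, valid for $x>0$.

### A. The generalized $t$ family

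For $\sigma,b>0$ and $a=m\sigma/2$, let $g(q)\propto(1+q^{1/\sigma})^{-(a+b)}$. Then

$$\omega_\sigma=\psi(a+1)-\psi(b+1)+1+\frac1{a+b},\qquad \omega_b=-\frac\sigma b\Big(1+\frac1{a+b}\Big). \tag{12}$$

The curvature is

$$\partial_\sigma\omega_b-\partial_b\omega_\sigma=\psi'(b+1)-1/b<0 .$$

Every procedure therefore fails on a set of dimension at least $3/2$ in every open region of the $(\sigma,b)$ quadrant, and this value is attained. For $\sigma\ge1$, the generator is completely monotone. The obstruction is thus already present among compound-Gaussian distributions.

The Student family, with $\sigma=1$ and $\nu=2b$ degrees of freedom, is flat. Let $\boldsymbol\Sigma$ be its usual scatter matrix. Integrating $\omega_b$ shows that the normalization of Corollary II.1 gives the scatter matrix $(1+m/\nu)^{2/m}\boldsymbol\Sigma$, up to a constant factor. This matrix can be estimated without loss for every unknown $\nu>0$.

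### B. The Kotz family and the Gaussian exception

For $a>\sigma>0$, let $g(q)\propto q^{a/\sigma-m/2}\exp(-q^{1/\sigma})$. Then

$$\omega_a=\sigma/a,\qquad\omega_\sigma=\psi(a+1),\qquad \partial_a\omega_\sigma-\partial_\sigma\omega_a=\psi'(a+1)-1/a<0. \tag{13}$$

The critical dimension is again $3/2$. The covariance normalization is

$$T=\log\Gamma(a+\sigma)-\log\Gamma(a)-\log m,$$

and its gradient equals $\boldsymbol\omega$ exactly on the line $\sigma=1$.

*Remark:* On that line, the covariance-normalized variate $\mathcal Q$ has a Gamma distribution, and $s_t=(a/m)(\mathcal Q-m)$. This is the property that makes the Gaussian generator special in the proof of [1, Prop. VI.1]. The necessity part of that proposition should therefore exclude all of these generators, and not only the one with $a=m/2$.

## VII. Conclusion

The shape matrix has a canonical normalization, but the density generator has one only within flat families. In a curved family, adaptivity for the scale must fail on a set of codimension at most $1/2$. This codimension is attainable together with a rate $n^{-1/4}$ at every generator, and (1) gives the exact cost of any faster rate.

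The normalizations $T_\gamma$ serve to show that the lower bounds are sharp. They change the quantity being estimated, so they do not improve the bounds of [1] for the covariance itself. Proposition V.2 also shows that their efficiency cannot be uniform. We have not determined the Hausdorff measure of the smallest exceptional sets at dimension $r-1/2$, nor what happens when the normalization may depend on $n$.

## Appendix: Technical proofs and calculations

### A.1. Proof of Lemma II.2

We may assume that $D$ is bounded. Fix $\boldsymbol\mu$ and $\mathbf V$, and put $B=[0,1]\times D$ and $\tilde\tau(\boldsymbol\theta)=t+U(\boldsymbol\zeta)$. For $\boldsymbol\theta\in B$, let $e_n(\boldsymbol\theta)$ be the Kolmogorov distance between $\mathcal N(0,1/J(\boldsymbol\zeta))$ and the law of $\sqrt n(\hat\tau_n-\tilde\tau(\boldsymbol\theta))$ under $P^n_{\boldsymbol\theta}$. Set $e_n=1$ outside $B$. The functions $e_n$ are measurable and tend to zero on $B$.

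For $\mathbf h\in\mathbb Q^{r+1}$, dominated convergence and the continuity of translations in $L_1$ give

$$\int_Be_n(\boldsymbol\theta+\mathbf h/\sqrt n)\,d\boldsymbol\theta\le\int_Be_n+\operatorname{vol}\big((B+\mathbf h/\sqrt n)\setminus B\big)\longrightarrow0 .$$

Along a subsequence depending on $\mathbf h$, we thus have $e_n(\boldsymbol\theta+\mathbf h/\sqrt n)\to0$ for almost every $\boldsymbol\theta\in B$. Fix $\boldsymbol\theta\in B$ at which this holds for every rational $\mathbf h$ and at which $U$ is differentiable. By Rademacher's theorem, almost every point of $B$ qualifies.

Put $\mathbf a=(1,\nabla U^T)^T$ and $X_n=\sqrt n(\hat\tau_n-\tilde\tau(\boldsymbol\theta))$. Along the subsequence, $X_n$ converges in law to $\mathcal N(0,1/J)$ under $P^n_{\boldsymbol\theta}$, and to $\mathcal N(\mathbf a^T\mathbf h,1/J)$ under $P^n_{\boldsymbol\theta+\mathbf h/\sqrt n}$.

By A1, the Hellinger affinity of these two product measures tends to $\exp(-\mathbf h^T\mathbf I\mathbf h/8)$. For any finite partition of $\mathbb R$ into intervals $E_j$, the Cauchy–Schwarz inequality bounds this affinity by

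$$\sum_j\Big[P^n_{\boldsymbol\theta}(X_n\in E_j)\,P^n_{\boldsymbol\theta+\mathbf h/\sqrt n}(X_n\in E_j)\Big]^{1/2}.$$

Let $n\to\infty$ along the subsequence, and then refine the partition. The bound tends to the affinity of the two normal limits, which is $\exp(-J(\mathbf a^T\mathbf h)^2/8)$.

Hence $\mathbf h^T(\mathbf I-J\mathbf a\mathbf a^T)\mathbf h\ge0$ for all rational $\mathbf h$, and $\mathbf I-J\mathbf a\mathbf a^T$ is positive semidefinite. Its first diagonal entry is zero, so its first column is zero. By (3), this means $\nabla U=\boldsymbol\omega$. ∎

### A.2. Proof of Lemma III.1

Two events of probability at least $3/4$ intersect. Two admissible values of $c$ therefore differ by at most $2Nn^{-\kappa}$ for every $n$ in (5), so they are equal.

Let $\boldsymbol\zeta_i\in A_N^\kappa$ converge to $\boldsymbol\zeta$, and pass to a subsequence along which $c(\boldsymbol\zeta_i)\to c$. By (4), the event $|\hat\tau_n-c|\le Nn^{-\kappa}+\varepsilon$ has $P^n_{0,\boldsymbol\zeta}$-probability at least $3/4$ for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ gives $\boldsymbol\zeta\in A_N^\kappa$. Thus $A_N^\kappa$ is compact.

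Let $\boldsymbol\zeta,\boldsymbol\zeta'\in A_N^\kappa$ be at distance $h>0$. If $4Lh\le1$, let $n$ be the largest power of $4$ not exceeding $(4Lh)^{-2}$. By (4), the events in (5) for the two points have $P^n_{0,\boldsymbol\zeta}$-probabilities at least $3/4$ and $1/2$. They intersect, so

$$|c(\boldsymbol\zeta)-c(\boldsymbol\zeta')|\le2Nn^{-\kappa}\le2N(8Lh)^{2\kappa}.$$

If $4Lh>1$, the final bound still holds because $|c|\le N$.

Finally, if $\hat\tau_n-T(\boldsymbol\zeta)=O_P(n^{-\kappa})$, then (5) holds with $c=T(\boldsymbol\zeta)$ for large $N$. Consistency excludes any other value of $c$, for every $N$. ∎

### A.3. Proof of Lemma III.3

Fix $0<u<s$.

*Step 1: $\mathcal M^u(G_N\cap S^\circ)\ge\ell(S)^u$ for every $N$ and every dyadic $S\subseteq S_0$.*

Cover $G_N\cap S^\circ$ by dyadic cubes $Q_j$ whose sides $\ell_j$ satisfy $\sum_j\ell_j^u<\infty$. For a small dyadic length $\ell$, consider the dyadic cubes $S'\subset S^\circ$ of side $\ell$ that are contained in no $Q_j$. Let $v_\ell$ be their total volume. For each of them, $G_N\cap S'$ is covered by the cubes $Q_j\subset S'$, so

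$$\sum_{Q_j\subset S'}\ell_j^u\ge\ell^{u-s}\sum_{Q_j\subset S'}\ell_j^s\ge c_N\ell^{u-s}\ell^r .$$

Summing over $S'$ gives $v_\ell\le c_N^{-1}\ell^{s-u}\sum_j\ell_j^u$, which tends to zero with $\ell$. The $Q_j$ therefore cover almost all of $S$. Since $u<r$, we obtain $\sum_j\ell_j^u\ge(\sum_j\ell_j^r)^{u/r}\ge\ell(S)^u$.

*Step 2: passage to the intersection.*

Let $Q_j$ be dyadic cubes with $\sum_j\ell(Q_j)^u<\ell(S)^u$. We show that they cannot cover $S\cap\bigcap_NG_N$. For a dyadic cube $W$, put $w(W)=\sum_{Q_j\subseteq W}\ell(Q_j)^u$. Call $W$ *light* if it is contained in no $Q_j$ and $w(W)<\ell(W)^u$. The cube $S$ is light.

We claim that, for each $N$, every light cube $W\subseteq S$ contains a light cube whose closure lies in $G_N\cap W^\circ$. Write this open set as a disjoint union of dyadic cubes $W_i$ whose closures it contains, and suppose that no $W_i$ is light. We can then cover it by two kinds of cubes:

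- The cubes $Q_j$ that contain some $W_i$. These lie inside $W$, because $W$ is light.
- The cubes $W_i$ that are contained in no $Q_j$. These satisfy $\ell(W_i)^u\le w(W_i)$.

The cubes $Q_j$ counted in these sums $w(W_i)$ are distinct for distinct $i$, and none of them is of the first kind. The total cost of the cover is therefore at most $w(W)<\ell(W)^u$. This contradicts Step 1 and proves the claim.

Starting from $W^{(0)}=S$, we obtain light cubes with $\overline{W^{(N)}}\subset G_N\cap(W^{(N-1)})^\circ$. Their sides tend to zero, and they have a common point in $S\cap\bigcap_NG_N$. If this point belonged to some $Q_j$, then $W^{(N)}\subseteq Q_j$ for large $N$, which is impossible for a light cube. Hence $\mathcal M^u(S\cap\bigcap_NG_N)\ge\ell(S)^u$ for every $u<s$. ∎

### A.4. Calculations for Sect. VI

In both families, $\log\mathcal Q=\sigma Y$, where $Y$ has a density $f$ depending on shape parameters. Put $\rho=-f'/f$, and let $\lambda$ be any of these shape parameters. Treating $\sigma$ and $\lambda$ as free, the scores are

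$$s_t=\rho(Y)/\sigma,\qquad s_\sigma=(Y\rho(Y)-1)/\sigma,\qquad s_\lambda=\partial_\lambda\log f(Y).$$

Integration by parts, in the form $E\{\rho(Y)v(Y)\}=E\{v'(Y)\}$, gives

$$J=\frac{E\{\rho'\}}{\sigma^2},\qquad\omega_\sigma=\frac{E\{Y\rho'\}}{E\{\rho'\}},\qquad\omega_\lambda=-\frac{\sigma E\{\partial_\lambda\rho\}}{E\{\rho'\}} .$$

*Kotz family.* Here $e^Y$ is Gamma with shape $a$, and $\rho(y)=e^y-a$. Thus $E\{\rho'\}=a$ and $E\{Y\rho'\}=a\psi(a+1)$, which gives (13).

*Generalized $t$ family.* Here $X=e^Y/(1+e^Y)$ is Beta$(a,b)$. We have $\rho=(a+b)X-a$ and $\rho'=(a+b)X(1-X)$, so $E\{\rho'\}=ab/(a+b+1)$. With $a$ treated as free,

$$\omega_\sigma=\psi(a+1)-\psi(b+1),\qquad\omega_a=\frac{\sigma(a+b+1)}{a(a+b)},\qquad\omega_b=-\frac{\sigma(a+b+1)}{b(a+b)} .$$

Imposing $a=m\sigma/2$ adds $(m/2)\omega_a$ to $\omega_\sigma$, which gives (12). Differentiating (12) yields

$$\partial_\sigma\omega_b=-\frac1b-\frac1{(a+b)^2},\qquad\partial_b\omega_\sigma=-\psi'(b+1)-\frac1{(a+b)^2}.$$

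*Assumption A1.* Both densities are smooth in the parameters away from $\mathbf x=\boldsymbol\mu$. All scores have finite second moments that depend continuously on the parameters. For the location score, this uses $a>\sigma$ in the Kotz family and $m\ge2$ in the generalized $t$ family. Continuous differentiability of $\sqrt p$ in $L_2$ follows.

The FIM is non-singular because the functions $1,Y,e^Y,Ye^Y$ are linearly independent, as are $1,X,\log(1-X),YX$. The level sets of the density identify $\boldsymbol\mu$ and $\mathbf V$. Its behaviour at the centre and at infinity identifies $t$ and $\boldsymbol\zeta$. ∎
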